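# Learning an Incompressible Flow from Two Unlabelled Snapshots: How Much Stretching Is Too Much?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson cloud of $N$ identical particles, on average, fills a periodic box of dimension $d\ge2$. It is moved by an unknown volume-preserving map and blurred by diffusion over a length $\sigma$. We see the cloud once before and once after, each particle being detected in each frame with probability $p$. Let $h=\max(\sigma,N^{-1/d})$ and let $K$ be the Lipschitz constant of the map. We give a linear-time algorithm that recovers the map at most points, with no assumption on the size of the displacements. For fixed $K$ its error is $O(h)$ in probability, which is optimal. The error remains $h^{1-o(1)}$ for $K\le(\log 1/h)^c$. Conversely, if $p<1$ is fixed and $K\ge(\log 1/h)^C$, there is a random map of the class for which no method does asymptotically better than a blind guess. Thus, with imperfect detection, the worst-case strain $\ln K$ that two snapshots can tolerate is of order $\log\log(1/h)$. Labelled particles tolerate a strain of order $\log N$.

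## 1 Introduction

A standard way of measuring a flow is to seed it with particles and photograph them twice. When the seeding is dense or the delay is long, one cannot tell which particle went where. Chertkov, Kroc and Vergassola [1] argued that the flow should be learnable nevertheless. They took a linear velocity field, wrote the likelihood of its parameters as a permanent, and maximized a Belief Propagation approximation of it. The method was developed and tested further in [2].

A real flow is not linear, and one may not know a scale at which it is nearly so. In this paper we ask when two unlabelled snapshots determine a general incompressible flow. We assume only that the flow stretches distances by at most a factor $K$. With labelled particles the question is easy: copying the motion of the nearest particle works whenever the diffusion is small and $K\ll N^{1/d}$.

Our main result is that, *for any fixed detection probability below one, the largest tolerable $K$ without labels lies between two powers of $\log(1/h)$*. Here $h$ is the larger of the diffusion length and the interparticle distance, and the statement concerns the worst flow of the class. Below this range labels matter little, and the flow is recovered in linear time almost down to the scale $h$. Above it the snapshots can be useless, even though the flow is far too weak to separate neighbouring particles macroscopically. The positive half also holds with perfect detection.

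The logarithm counts the scales between $h$ and the size of the box. A Lipschitz map can be far from affine at only a limited number of scales around a typical point. If there are more scales than that, the linear model of [1] holds at most of them, and the flow carries recognizable density fluctuations from one frame to the next. Section 3 turns this into an algorithm. If there are fewer, a very weak random stirring can be placed at every scale at once, and a single linear strain amplifies it enough to hide the flow. Section 4 proves this by *expanding the second moment of the likelihood over closed loops of particles and bounding the loops one at a time*. The problem and results are stated in Section 2. Section 5 derives the threshold, the optimality of the rate $h$, and an application to Navier–Stokes flows.

## 2 Particle tracking in an unknown flow

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We write $|x-y|$ for distance and $|E|$ for volume. Positive constants $c,C$ depend only on $d$ and may change from line to line. The symbol $\log$ denotes the logarithm to base two.

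The initial positions form a Poisson process of intensity $N$ on $\mathbb T$. A particle starting at $x$ ends at
$$y=\Phi(x)+\sigma\zeta ,\tag{1}$$
where $\Phi:\mathbb T\to\mathbb T$ preserves volume, $\sigma\ge0$, and the $\zeta$ are independent standard Gaussian vectors. Each particle is detected in each frame independently with probability $p\in(0,1]$. The data are the unordered sets $X$ and $Y$ of detected initial and final positions. We take $N,p,\sigma$ to be known and assume
$$h=\max(\sigma,N^{-1/d})\le\tfrac12 .$$
Thus $\sigma$ may be zero, or much larger than the interparticle distance. If $\Phi$ is generated by a divergence-free velocity $u$, then $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz with $\ln K=\int\|\nabla u\|_\infty dt$, the accumulated strain.

There are two tasks: (1) estimate $\Phi$ quickly from $(X,Y)$; (2) find the strain at which this becomes impossible.

**Theorem 1.** *Let $K\ge2$, $0<p\le1$ and $0<\varepsilon\le1/2$. There is an estimator $\widehat\Phi$, computed in at most $CN$ arithmetic operations on average, with the following property. Suppose that $\Phi$ preserves volume and is $K$-Lipschitz on a set $E$ with $|E|\ge1-\varepsilon$. Then, for a uniform point $x$ independent of the data,*
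$$\mathbb P\Big(|\widehat\Phi(x)-\Phi(x)|>h\,\exp\big[(K/(p\varepsilon))^C\big]\Big)\le C\varepsilon .$$

For the converse, add a test particle $(x_0,y_0)$, with $x_0$ uniform and $y_0$ given by (1). Call *fully mixed* the law of $(X,Y,x_0,y_0)$ obtained when every particle, the test particle included, jumps to an independent uniform position.

**Theorem 2.** *Let $K\ge2$ and $0<p<1$. There is a random volume-preserving diffeomorphism $\Phi$, with $\Phi$ and $\Phi^{-1}$ both $K$-Lipschitz, for which the total variation distance between the law of $(X,Y,x_0,y_0)$ and the fully mixed law is at most*
$$\frac{C\,(\log 1/h)^C}{(1-p)\,K^{c}} .$$

**Corollary 3.** *There are $0<c_*<C_*$, depending only on $d$, such that the following holds for fixed $0<p<1$ as $h\to0$.*

*(a) If $K\le(\log1/h)^{c_*}$, a linear-time estimator has error $h^{1-o(1)}$ at a uniform point with probability $1-o(1)$, uniformly over volume-preserving $K$-Lipschitz maps. This also holds for $p=1$.*

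*(b) If $K\ge(\log1/h)^{C_*}$ and $\Phi$ is drawn as in Theorem 2, then for every estimator and fixed $\rho>0$, the probability of an error at most $\rho$ does not exceed the volume of a ball of radius $\rho$ by more than $o(1)$.*

The closest rigorous work treats matching when the motion is known [3], or is an unknown rotation or affine map [4,5]. Nonparametric results are available for transport close to the identity [6] and for many independent batches of points [7]. The least distortion needed to match two independent random sets is studied in [8]. There the map may depend on the points, which makes the question a different one. We know of no earlier guarantee for a general Lipschitz flow from one pair of frames, and of no earlier threshold of the kind in Corollary 3.

Several ingredients are classical. The algorithm is a relative of multipass image correlation with deformed windows [9,10]. Its analysis uses Dorronsoro's quantitative differentiation [11]. Spectral and cycle formulas for second moments of likelihoods are familiar from the broken sample problem [12,13]. Our bound on a loop adapts Berman's idea of local nondeterminism [14].

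## 3 Flat scales and multiscale correlation

We may assume that $K$ is a power of two. Let $R\ge K/p$ be another power of two, to be fixed later, and put $n=\lfloor\log1/h\rfloor$. The dyadic cube of side $2^{-i}$ containing $x$ is denoted by $Q_i(x)$. Let $\mu$ be the joint law of the two positions of one particle. Both its marginals are uniform. Fix $C_0$ with $\mathbb P(|\zeta|>C_0)\le1/32$.

To work with vectors, use the bi-Lipschitz embedding $\iota(y)=(\cos2\pi y_l,\sin2\pi y_l)_{l\le d}\in\mathbb R^{2d}$. Extend $\iota\circ\Phi$ from $E$, coordinate by coordinate, to a $CK$-Lipschitz map $F:\mathbb T\to\mathbb R^{2d}$. For a dyadic cube $Q$ of side $r$, let $L_Q$ be the least-squares affine approximation to $F$ on $Q$, and set
$$\beta(Q)^2=\frac1{r^2|Q|}\int_Q|F-L_Q|^2 .$$
Call $Q$ *flat* if $\beta(Q)\le K/R$. The following is a case of the estimate in [11].

**Proposition 1.** *For uniform $x$, the expected number of non-flat dyadic cubes containing $x$ is at most $CR^2$.*

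*Proof.* Split the Fourier series of $F$ at frequency $1/r$. Apply the second-order Poincaré inequality to the low-frequency part on each cube of side $r$. This gives
$$\sum_{Q\text{ of side }r}|Q|\beta(Q)^2\le Cr^{-2}\sum_{q\in\mathbb Z^d}|\hat F(q)|^2\min(1,r^4|q|^4).$$
Summing over dyadic $r$ yields $\sum_Q|Q|\beta(Q)^2\le C\|\nabla F\|_2^2\le CK^2$. Divide by $(K/R)^2$. ∎

We now describe the local hypotheses to be tested. The constants $C_1,\dots,C_4$ depend only on $d$ and are chosen large, in this order. Let $Q$ have side $r$ and centre $x_Q$, and let $z\in\mathbb T$ be a proposed destination. Divide $Q$ into $R^d$ cells of side $\rho=r/R$. Consider the affine maps
$$L(x)=\iota(z)+\frac KR\big(rv+G(x-x_Q)\big),$$
where $v\in\mathbb Z^{2d}$ and $G\in\mathbb Z^{2d\times d}$ have entries of size at most $C_1R$.

For a cell $e$ with centre $x_e$, let $y_e$ minimize $|\iota(y)-L(x_e)|$ among the centres $y$ of dyadic cubes of side $K\rho$. Let $T_e$ be the union of the dyadic cubes of that side which meet the ball of radius $C_2K\rho$ about $y_e$. Then $|T_e|\le C_3(K\rho)^d$. Discard $e$ if more than $8C_3K^d$ cells share the point $y_e$.

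The remaining pairs $(e,T_e)$ form a *template* $\tau$ for $(Q,z)$. There are at most $R^C$ templates. In each of them, the sets $T_e$ lie within $CKr$ of $z$ and cover no point more than $CK^d$ times. The fraction of the particles of $Q$ that obey the template is
$$m(\tau)=\frac1{|Q|}\sum_e\mu(e\times T_e)\in[0,1].$$

Call $x$ *typical* if $x\in E$ and $|Q\setminus E|\le|Q|/32$ for every dyadic cube $Q\ni x$. By the dyadic maximal inequality, the other points have volume at most $33\varepsilon$.

**Proposition 2.** *Let $x$ be typical and let $Q\ni x$ have side $r\ge R\sigma$.*

*(a) If $Q$ is flat and $|z-\Phi(x)|\le\sqrt d\,r$, some template for $(Q,z)$ has $m(\tau)\ge1/2$.*

*(b) If some template for $(Q,z)$ has $m(\tau)\ge1/8$, then $|z-\Phi(x)|\le C_4Kr$.*

*Proof.* Among particles starting in $Q$, a fraction at most $1/16$ start outside $E$ or have $|\zeta|>C_0$. Call the others regular.

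(a) We have $|\nabla L_Q|\le CK$ and $|L_Q(x_Q)-\iota(z)|\le CKr$. Rounding the coefficients gives an admissible $L$ with $|L-L_Q|\le CK\rho$ on $Q$. By flatness and Markov's inequality, $|F-L_Q|\le4K\rho$ outside a fraction $1/16$ of $Q$.

Take a regular particle that starts in a cell $e$ at a point where this last bound holds. Since $\sigma\le\rho$, its final position satisfies $|\iota(y)-L(x_e)|\le CK\rho$. By the choice of $y_e$, also $|y-y_e|\le CK\rho$. Hence $y\in T_e$ if $C_2$ is large.

The discarded cells have at most $R^d/(8C_3K^d)$ distinct sets $T_e$, of total volume at most $|Q|/8$. As $y$ is uniform, discarding them loses $\mu$-mass at most $|Q|/8$. Thus $m(\tau)\ge1-\frac1{16}-\frac1{16}-\frac18$.

(b) A positive fraction of regular particles obey the template. So some $x'\in Q\cap E$ has $|\Phi(x')-z|\le C_0\sigma+CKr$. Finally, $|\Phi(x)-\Phi(x')|\le\sqrt d\,Kr$. ∎

The fraction $m(\tau)$ can be measured without labels. Define the density fluctuations
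$$\xi(D)=\frac{\#(X\cap D)-pN|D|}{\sqrt{pN}},\qquad \eta(D)=\frac{\#(Y\cap D)-pN|D|}{\sqrt{pN}} .$$
Their covariance is $\mathbb E\,\xi(D)\eta(D')=p\,\mu(D\times D')$. The score of a template and its mean are therefore
$$S(\tau)=\frac1{|Q|}\sum_e\xi(e)\eta(T_e),\qquad \mathbb ES(\tau)=p\,m(\tau).\tag{2}$$
To search over many destinations, we add the scores of consecutive scales.

**Proposition 3.** *Let $w\ge R^2$ and $j+6w\le n$. For each $j+w<i\le j+2w$, fix a template $\tau_i$ on a cube $Q_i$ of side $2^{-i}$. Then $S=\sum_iS(\tau_i)$ satisfies*
$$\mathbb P\big(|S-\mathbb ES|>pw/16\big)\le4\exp\big(-p^2wR^{d/2}K^{-C}\big),$$
*provided that $R\ge(K/p)^C$.*

*Proof.* Form the vectors $a=(\xi(e)/\sqrt{|Q_i|})_{i,e}$ and $b=(\eta(T_e)/\sqrt{|Q_i|})_{i,e}$. Then $4S=|a+b|^2-|a-b|^2$. Let $Z$ be either of these two norms.

We use Talagrand's inequality in its two-sided form [15]. Suppose $Z$ is the norm of a sum of independent centred vectors of length at most $J$, and the covariance matrix of the sum has operator norm at most $V$. Then
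$$\mathbb P(|Z-\mathbb EZ|\ge s)\le2\exp\Big(-\frac{cs^2}{V+J\,\mathbb EZ+Js}\Big).\tag{3}$$
By binomial approximation, (3) also holds for centred Poisson sums. Integrating it gives $\operatorname{Var}Z\le C(V+J\,\mathbb EZ+J^2)$.

The volume bound on $T_e$ gives $\mathbb EZ^2\le Mw$ with $M=K^C$. One particle affects at most $CK^d$ coordinates per scale, and $N|Q_i|\ge2^{d(n-i)}$. Summing over scales, we may take $J=K^Cp^{-1/2}2^{-2dw}$.

To bound $V$, take coefficients $\alpha_i=(\alpha_{ie})_e$ and put $f_i=|Q_i|^{-1/2}\sum_e\alpha_{ie}\mathbf 1_{T_e}$. The variance of $\langle\alpha,b\rangle$ is $\|\sum_if_i\|_2^2$. The overlap and volume bounds give
$$\|f_i\|_\infty\le K^C|\alpha_i|\,|Q_i|^{-1/2},\qquad \|f_i\|_1\le K^CR^{-d/2}|\alpha_i|\,|Q_i|^{1/2}.$$
For $i\le i'$ it follows that
$$\int|f_if_{i'}|\le K^CR^{-d/2}\,2^{-(i'-i)d/2}|\alpha_i||\alpha_{i'}| .$$
Summing bounds the variance by $K^CR^{-d/2}|\alpha|^2$. The same argument applies to $a$, so we may take $V=K^CR^{-d/2}$.

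Now set $s=p\sqrt{w/M}/100$. Since $w\ge R^2$ and $R\ge1/p$, both the denominator in (3) and $\operatorname{Var}Z$ are at most $K^CR^{-d/2}$. In particular, $\operatorname{Var}Z\le pw/100$. On the event $|Z-\mathbb EZ|\le s$,
$$|Z^2-\mathbb EZ^2|\le s\big(2\sqrt{Mw}+s\big)+\operatorname{Var}Z\le pw/25 .$$
Apply this to both norms. ∎

**The algorithm.** Set $B=\lceil CR^2/\varepsilon\rceil$. Start with $j=0$ and $\widehat\Phi\equiv0$, and repeat the following steps.

1. Put $w=\lfloor(n-j)/6\rfloor$. If $w<B$, stop.
2. For each $x$, consider the points $z$ of the grid of mesh $2^{-j-2w}$ within distance $2C_4K2^{-j}$ of $\widehat\Phi(x)$. Replace $\widehat\Phi(x)$ by the point that maximizes
$$\sum_{j+w<i\le j+2w}\ \max_{\tau\text{ for }(Q_i(x),z)}S(\tau),$$
breaking ties by a fixed rule.
3. Replace $j$ by $j+w$.

*Proof of Theorem 1.* Fix a typical $x$. We show that, with high probability, every pass preserves the inequality
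$$|\widehat\Phi(x)-\Phi(x)|\le C_4K2^{-j}.\tag{4}$$
It holds initially. All the cubes used have side at least $2^{4w-n}\ge R\sigma$, so Proposition 2 applies to them.

Under (4), the candidates of a pass belong to a nonrandom set, namely the grid points within $3C_4K2^{-j}$ of $\Phi(x)$. There are at most $R^{Cw}$ choices of such a point together with one template per scale. Fix $R$ of order $(K/p)^C$, with $C$ large. By Proposition 3, with probability at least $1-e^{-w}$, all the corresponding total scores are within $pw/16$ of their means.

Suppose this happens, and suppose that at least half of the cubes $Q_i(x)$ of the pass are flat. The grid point nearest to $\Phi(x)$ is a candidate. By Proposition 2(a) and (2), it has templates with total mean score at least $pw/4$. The winning point and its templates therefore have total mean score at least $pw/8$. One of these templates has $m(\tau)\ge1/8$, and Proposition 2(b) gives (4) with $j+w$ in place of $j$.

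For uniform $x$, Proposition 1 bounds by $CR^2/w$ the probability that more than half of the cubes of a pass are non-flat. Each pass reduces $n-j$ by a fixed factor, so the sum of $1/w$ over all passes is at most $C/B$. The total failure probability is at most $33\varepsilon+CR^2/B\le C\varepsilon$. At termination $n-j<6B$, and (4) bounds the error by $2C_4K2^{6B}h$. This is of the form claimed.

It remains to count operations. The particle counts in all dyadic cubes of side at least $2^{-n}$ take $CN$ operations on average, and every score is computed from them. The number $j+2w$ does not decrease from pass to pass. Hence after each pass $\widehat\Phi$ is constant on cubes of side $2^{-j-2w}$, and step 2 is performed once per cube. A pass costs at most
$$R^Cw\,2^{d(j+4w)}\le w^C2^{-2dw}N\le CN/w .$$
These costs sum to at most $CN$. ∎

The proof used only two properties of the noise: $y$ is uniform, and $\mathbb P(|y-\Phi(x)|>C_0\sigma\mid x)\le1/32$. By Gronwall's inequality, it therefore also covers Langevin dynamics with diffusivity $\kappa$, over unit time, in a Lipschitz divergence-free velocity field of strain $\ln K$. One takes $\sigma=CK\sqrt\kappa$.

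## 4 Random stirring, loop expansion and loss of memory

The maps of Theorem 2 are built from one linear strain and two weak random stirrings. In this section $n$ denotes the number of stirred scales, fixed at the end.

Choose smooth divergence-free fields $v_1,\dots,v_d$, supported inside the unit cube centred at the origin, with $v_i$ equal to the basis vector $\mathbf e_i$ on the concentric cube of side $3/4$. For example, take $v_i=\partial_l(\chi x_l)\mathbf e_i-\partial_i(\chi x_l)\mathbf e_l$, with $l\ne i$ and a cutoff $\chi$.

A *step at scale $r$* uses a tiling of $\mathbb T$ by cubes $Q$ of side $r$. In each cube it applies the time-one flow of $\sum_i\omega_{Q,i}v_i((x-x_Q)/r)$, where $\omega_Q$ is uniform in $[-ar,ar]^d$. A *round at scale $r$* consists of $2^d$ steps, using the dyadic tiling shifted by each vector of $\{0,r/2\}^d$. All variables $\omega_Q$ are independent.

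Let $W$ be the result of rounds at the scales $2^{-n},2^{-n+1},\dots,1/4$, in this order. Take $a=c/n$ with $c$ small. A step is $e^{Ca}$-bi-Lipschitz and moves points by at most $Car$. So every partial composition is $2$-bi-Lipschitz, and the rounds at scales up to $r$ together move a point by at most $r/16$. Two facts follow.

**(L)** Computing $W(x)$ from $x$, or $x$ from $W(x)$, reads one variable $\omega_Q$ per step. At scale $r$, the whole cube $Q$ lies within $2\sqrt d\,r$ of $x$.

**(R)** For every $x$ and every scale $r$, some cube $Q$ of that round contains $x$ in its concentric cube of side $r/2$. The corresponding step translates the moving point by exactly $\omega_Q$. Given all other variables, $W(x)$ is thus uniform on a *patch* of volume $(2ar)^d$. By a patch we mean the image of a cube under a $2$-bi-Lipschitz volume-preserving homeomorphism of $\mathbb T$.

Fix a matrix $H\in SL_d(\mathbb Z)$ with no eigenvalue of modulus one. We take a block sum of companion matrices of $z^2-3z+1$ and $z^3-z-1$. Let $W'$ be an independent copy of $W$, and put
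$$\Psi=W'^{-1}\circ A\circ W,\qquad A=H^t,\quad t=\lfloor c\log K\rfloor.\tag{5}$$
We may assume that $K$ is large, since otherwise Theorem 2 is trivial. For small $c$, the maps $\Psi$ and $\Psi^{-1}$ are then $K/2$-Lipschitz. The only other property of $A$ that we need is
$$\frac{|AD\cap D'|}{|D|\,|D'|}\le1+CK^{-c}\Big(\frac1{|D|}+\frac1{|D'|}\Big)\quad\text{for all patches }D,D'.\tag{6}$$
It is proved in the Appendix.

Suppose $\Psi$ is evaluated successively at points $x_1,\dots,x_k$. Each point may depend on the variables read so far and on independent auxiliary randomness. We call the resulting information a *history* of length $k$. Given a history, the unread variables are still independent and have their original laws. Put
$$\varphi(v)=\max(|v|,2^{-n})^{-d},\qquad s=2\sqrt d\,K2^{-n}.$$

**Proposition 4.** *Given a history, let $x$ be farther than $s$ from all the $x_i$. Then the conditional density of $\Psi(x)$ at $z$ is at most*
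$$1+\delta_0\Big(1+\sum_i\varphi(x-x_i)+\sum_i\varphi(z-\Psi(x_i))\Big),\qquad \delta_0=CK^{-c}n^d .$$

*Proof.* Take the largest scale $r$ with $2\sqrt d\,r<\min_i|x-x_i|$. By (L), the variable supplied by (R) at this scale is unread. Condition on all other variables of $W$. Then $W(x)$ is uniform on a patch $D$ with
$$|D|^{-1}\le Cn^d\Big(1+\sum_i\varphi(x-x_i)\Big).$$
Given $W'$ as well, the density of $\Psi(x)$ at $z$ is $\mathbf 1[W'(z)\in AD]/|D|$.

This density vanishes within $2\sqrt d\,2^{-n}$ of the points $\Psi(x_i)$, because $\Psi^{-1}$ is $K$-Lipschitz. For any other $z$, apply (L) and (R) to $W'$ in the same way. They supply an unread variable that makes $W'(z)$ uniform on a patch $D'$ with
$$|D'|^{-1}\le Cn^d\Big(1+\sum_i\varphi(z-\Psi(x_i))\Big).$$
Averaging the density over that variable gives the left side of (6). ∎

Fix $G\ge1$. Call a kernel $\Theta$ on $\mathbb T\times\mathbb T$ *admissible* if $0\le\Theta\le G$ and its integral in each variable equals one. Translating either argument preserves admissibility. Define
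$$\psi=\delta_0\varphi+G\,\mathbf 1_{\{|v|\le s\}},\qquad \delta=\delta_0+\int\psi\le CK^{-c}n^{d+1}+CGK^d2^{-nd}.\tag{7}$$
For all points $x,x'$ determined by the history,
$$\mathbb E\big[\Theta(x',\Psi(x))\mid\text{history}\big]\le1+\delta_0+\sum_i\psi(x-x_i)+\sum_i\int\Theta(x',\Psi(x_i)+v)\,\psi(v)\,dv.\tag{8}$$
Indeed, if $x$ is within $s$ of some $x_i$, the right side is at least $G$. Otherwise (8) follows from Proposition 4.

We can now bound any collection of loops.

**Proposition 5.** *Let $\Theta_0$ be a nonrandom admissible kernel, and let $M$ be the operator with kernel $M(x,x')=\Theta_0(x',\Psi(x))$. For positive integers $\ell_1,\dots,\ell_b$ with sum $m$,*
$$\mathbb E\prod_{i=1}^b\operatorname{tr}M^{\ell_i}\le(1+2\delta m)^b(1+2\delta)^m ,$$
*where traces are the cyclic integrals of the kernel.*

*Proof.* Consider a walk with $w_1$ uniform and with $w_{i+1}$ drawn from the density $\Theta_0(\cdot,\Psi(w_i))$. Given $\Psi$, the walk is stationary, and
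$$\operatorname{tr}M^\ell=\mathbb E\big[\Theta_0(w_1,\Psi(w_\ell))\mid\Psi\big].\tag{9}$$
Fix a history of length $k$ and start a new walk. With expectations conditional on that history, put
$$D_\ell=\sup_{\Theta\text{ admissible}}\mathbb E\,\Theta(w_1,\Psi(w_\ell)).$$
Extend the history by evaluating $\Psi$ at $w_1,\dots,w_{\ell-1}$, and draw $w_\ell$. Apply (8) with $x=w_\ell$ and $x'=w_1$, and average.

Each old point $x_i$ contributes $2\int\psi$, because $w_1$ and $w_\ell$ are each uniform given $\Psi$ and the old history. A new point $w_i$ contributes two terms. By stationarity, the first is
$$\mathbb E\,\psi(w_\ell-w_i)=\int\psi(v)\,\mathbb E\,\Theta_0\big(w_i+v,\Psi(w_{\ell-1})\big)\,dv\le\delta D_{\ell-i}.$$
The second is
$$\int\psi(v)\,\mathbb E\,\Theta\big(w_1,\Psi(w_i)+v\big)\,dv\le\delta D_i .$$
Hence $D_\ell\le1+(2k+1)\delta+2\delta\sum_{i<\ell}D_i$. By induction,
$$D_\ell\le\big(1+(2k+1)\delta\big)(1+2\delta)^{\ell-1}.\tag{10}$$

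Represent the $b$ traces by (9), using walks that are independent given $\Psi$. Evaluating $\Psi$ at all points of the first $b-1$ walks gives a history of length less than $m$, which determines their factors. Bound the conditional mean of the last factor by (10). Repeat until no factor remains. ∎

Next we express the likelihood through loops. Suppose the particles move independently according to an admissible kernel $T$. Each frame has the law $P$ of a Poisson process of intensity $pN$. For bounded real $f$, let
$$\mathcal E_f(X)=e^{-pN\int f}\prod_{x\in X}(1+f(x)).$$
These functions span a dense subspace of $L^2(P)$ and satisfy $\langle\mathcal E_f,\mathcal E_g\rangle=e^{pN\int fg}$. This is the standard identification of $L^2(P)$ with the symmetric Fock space [16, Ch. 18]. Treating separately the particles seen and missed in the first frame gives
$$\mathbb E[\mathcal E_f(Y)\mid X]=e^{-p^2N\int f}\prod_{x\in X}\big(1+pTf(x)\big)=\mathcal E_{pTf}(X).$$

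Conditional expectation therefore acts as $(pT)^{\otimes k}$ on the $k$th symmetric power. Its squared Hilbert–Schmidt norm is $\det(I-p^2TT^*)^{-1}$, which is finite since $p<1$. So $(X,Y)$ has a square-integrable density $\mathcal L_T$ with respect to $P\otimes P$. Taking traces on the symmetric powers gives the loop expansion
$$\langle\mathcal L_T,\mathcal L_{T'}\rangle=\sum_{k\ge0}p^{2k}Z_k(TT'^*),\qquad Z_k(M)=\frac1{k!}\sum_{\pi\in S_k}\ \prod_{\text{cycles }\gamma\text{ of }\pi}\operatorname{tr}M^{|\gamma|}.\tag{11}$$

*Proof of Theorem 2.* We first reduce to particles that follow $\Psi$ and then move independently according to an admissible kernel $g$, with $G=C(K/h^3)^d$.

If $h=\sigma$, take $\Phi=\Psi$ and let $g$ be the periodic Gaussian kernel.

Otherwise $h=N^{-1/d}$. Let $\Phi$ be $\Psi$ followed by one more independent round, at a dyadic scale $r_0\asymp h^3/K$ and with a small constant amplitude $a$. Then $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz. Except with probability $CN^2r_0^d\le C/K$, all particles are more than $Cr_0$ apart before this round. They then read disjoint variables and move independently. By (R), the one-particle kernel of the round is admissible, and it stays so after Gaussian blurring. Call the result $g$. The reduction costs at most $C/K$ in total variation.

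Take $n=\lceil C\log(K/h)\rceil$ with $C$ large. By (7), after decreasing $c$,
$$\delta\le CK^{-c}(\log1/h)^{d+1}.\tag{12}$$

Put $T(x,y)=g(\Psi(x),y)$. The density of $(X,Y,x_0,y_0)$ is $\bar{\mathcal L}=\mathbb E_\Psi[T(x_0,y_0)\mathcal L_T]$. The fully mixed density is $\mathcal L_1$, corresponding to the constant kernel. Let $T'$ come from an independent copy $\Psi'$, and set $M=TT'^*$. If either kernel is replaced by the constant one, all traces in (11) equal one. Thus
$$\|\bar{\mathcal L}-\mathcal L_1\|_2^2=\sum_{k\ge0}p^{2k}\Big(\mathbb E\big[\operatorname{tr}M\;Z_k(M)\big]-1\Big).\tag{13}$$

Given $\Psi'$, Proposition 5 applies with $\Theta_0(x',z)=\int g(\Psi'(x'),y)g(z,y)\,dy$. Put $m=k+1$ and $\theta=1+2\delta m$. We use the identity $\sum_{\pi\in S_k}\theta^{\#\text{cycles}}=\theta(\theta+1)\cdots(\theta+k-1)$ and the inequality $\ln(1+u)\le\sqrt u$. For $\delta\le1$ they give
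$$\mathbb E\big[\operatorname{tr}M\;Z_k(M)\big]\le\theta(1+2\delta)^m\prod_{i=1}^k\Big(1+\frac{2\delta m}{i}\Big)\le e^{4\delta m+2\sqrt{2\delta}\,m}\le e^{\alpha m},$$
where $\alpha=7\sqrt\delta$.

If $\alpha\le1-p$, then $p^2e^\alpha\le p$. The sum (13) is then at most
$$\alpha e^\alpha\sum_{k\ge0}(k+1)p^k\le\frac{3\alpha}{(1-p)^2}.$$
By Cauchy–Schwarz, the total variation distance is at most $C\delta^{1/4}/(1-p)$. The same bound is trivial if $\alpha>1-p$. Now use (12). ∎

Our matrix $H$ has a real traceless logarithm $\mathsf S$. The middle factor of (5) is thus the flow of the linear velocity $\mathsf Sx$, the type of field used in [1,2]. Lifted to $\mathbb R^d$, the whole map is an incompressible flow of strain $O(\log K)$. Because of this linear part, its velocity is not periodic, although the map is well defined on the torus.

## 5 Threshold and optimality

*Proof of Corollary 3.* For (a), apply Theorem 1 with $\varepsilon=1/\log\log(1/h)$. If $c_*$ is small, then $(K/(p\varepsilon))^C=o(\log1/h)$.

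For (b), choose $C_*$ so large that the bound of Theorem 2 tends to zero. Under the fully mixed law, $y_0$ is uniform and independent of $\widehat\Phi(x_0)$. Under the true law, $|y_0-\Phi(x_0)|\to0$ in probability, because $\sigma\le h$. The claim follows. ∎

For fixed $p<1$, Theorem 2 also explains the large constant in Theorem 1. Take $\log(1/h)$ to be a small power of $K$. The error of every estimator is then of order one, which is $h\exp(K^c)$.

For fixed $K$, the rate $h$ cannot be improved either.

**Proposition 6.** *For every $0<p\le1$ and every estimator, there is a volume-preserving $2$-bi-Lipschitz map with $\mathbb P(|\widehat\Phi(x)-\Phi(x)|\ge ch)\ge c$.*

*Proof.* Use one step at a dyadic scale $r\in[c_1h/2,c_1h]$, with $c_1$ and $a$ small constants. Let each $\omega_Q$ equal $0$ or $ar\mathbf e_1$ according to a fair coin. Reveal the missed points and the cube of origin of each final point. Different cubes now provide independent data. We claim that, in each cube, the two possible laws are within total variation $1/2$.

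If $h=N^{-1/d}$, the cube is empty with probability at least $1/2$, which proves the claim.

If $h=\sigma$, condition on the number $k$ of particles in the cube. Their initial and final marginals do not depend on the coin. Let $1,\lambda_1,\lambda_2,\dots$ be the squared singular values of the transition operator between these marginals. The sum $\sum_i\lambda_i$ is the mean $\chi^2$ divergence of a particle's conditional final law from the final marginal. By convexity and the Gaussian formula, it is at most $e^{dr^2/\sigma^2}-1\le e^{dc_1^2}-1$.

The likelihood ratio of the two unordered samples, relative to independent samples, is a permanent divided by $k!$. Its second moment is the cycle sum $Z_k$ of (11). This is the complete symmetric polynomial of degree $k$ in $1,\lambda_1,\lambda_2,\dots$, so it is at most $\prod_i(1-\lambda_i)^{-1}$. For small $c_1$, both laws are within $1/4$ of the same independent law. The claim follows.

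Every guess of a coin is therefore wrong with probability at least $1/4$. On a fraction $2^{-d}$ of each cube, the two possible values of $\Phi(x)$ differ by $ar$. Averaging over the coins completes the proof. ∎

Finally, the exceptional set in Theorem 1 allows unbounded velocity gradients. Let $u$ be divergence-free on $\mathbb T$, with $\int\|\nabla u\|_{L^q}dt\le\Lambda$ for some $q>1$, and let $\Phi$ be its volume-preserving DiPerna–Lions flow map. By the estimate of Crippa and De Lellis [17], for every $\varepsilon$ the map $\Phi$ is $K$-Lipschitz outside a set of volume $\varepsilon$, with $K=K(d,q,\Lambda,\varepsilon)$. Theorem 1 then gives the following.

**Corollary 4.** *In the model (1), for every $\varepsilon>0$, a linear-time estimator has error at most $C(d,q,\Lambda,p,\varepsilon)\,h$ with probability at least $1-\varepsilon$, uniformly over these flows.*

With $q=2$, this covers every Leray solution of the periodic Navier–Stokes equations over any fixed time interval.

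## 6 Conclusions

The expectation of [1], that a flow can be learned without identifying its particles, holds for all incompressible Lipschitz flows in the periodic model (1). For bounded strain, a linear-time method attains the optimal rate, and no permanent has to be computed. When a fixed fraction of the particles is missed, the worst-case tolerable strain is of order $\log\log(1/h)$.

Three limitations remain. The converse needs $p<1$, although it allows $1-p$ to vanish like any power of $1/\log(1/h)$; we have not proved it for perfect detection. The exponents $c_*$ and $C_*$ do not match, so the critical strain is determined only up to a constant factor. Lastly, the guarantees are asymptotic and carry large constants, and we have not tested the algorithm on experimental data.

## Appendix

We prove the property of the linear strain used in Section 4.

**Proposition 7.** *For $A=H^t$ and all patches $D,D'$,*
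$$|AD\cap D'|\le|D||D'|+Ce^{-ct}\big(|D|+|D'|\big).$$

*Proof.* We may assume that $t$ is large. Hyperbolic toral automorphisms mix exponentially [18]: for some $\gamma>0$ and all Lipschitz $f,g$,
$$\Big|\int(f\circ A^{-1})\,g-\int f\int g\Big|\le Ce^{-\gamma t}\|f\|_{\rm Lip}\|g\|_{\rm Lip},$$
where the norm includes the supremum. Put $\nu=e^{-\gamma t/3}$. Majorize the indicators of the two patches by functions of Lipschitz norm at most $C/\nu$, whose integrals exceed the volumes by at most $C\nu$. This gives $|AD\cap D'|\le|D||D'|+C\nu$, which suffices when $\max(|D|,|D'|)\ge\sqrt\nu$.

Otherwise the patches lie in two balls of radius
$$\rho=C\max(|D|,|D'|)^{1/d}\le C\nu^{1/(2d)}\le\tfrac14 .$$
Choose a unit vector $v$ with $\lambda=|Av|\ge e^{ct}$. A chord of the first ball parallel to $v$ is mapped to a segment of length at most $2\lambda\rho$ in $\mathbb R^d$. The periodic copies of the second ball are at least $1/2$ apart, so the segment meets at most $1+4\lambda\rho$ of them.

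The part of the chord that lands in these copies therefore has length at most $2\rho(\lambda^{-1}+4\rho)$. Integrating over the chords,
$$|AD\cap D'|\le C\rho^d(\lambda^{-1}+\rho)\le Ce^{-ct}\max(|D|,|D'|).\qquad∎$$
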